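# Causal inference under unrecorded versions of treatment: a necessary and sufficient graphical criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**

VanderWeele and Hernán showed that, when confounding is controlled, covariate adjustment keeps a causal meaning even though the version of treatment is not recorded. We determine exactly which causal diagrams, with arbitrary unmeasured confounding, admit a formula that always equals a comparison of two trial arms in which versions are randomized given measured covariates. The setting is a point treatment, variables with arbitrary finite ranges, and a positive observed distribution. The criterion can be checked in polynomial time. When it holds, we give the formula and the trial that it describes, including cases in which no adjustment set exists and the overall treatment effect is not identified. When it fails, we construct two models with the same observed distribution such that every trial comparison in one exceeds every trial comparison in the other. For a dichotomized exposure, the front-door formula fails and has no replacement, whereas the napkin formula and a formula using two mediators in series are valid.

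## 1. Introduction

A treatment recorded as a single value often covers several interventions. A registry may note that surgery took place without naming the surgeon, and a questionnaire may classify a person as active without saying how. If these versions differ in their effects, the usual potential outcomes are not well defined (Rubin, 1980), and it is unclear what an analysis of the recorded treatment estimates.

VanderWeele and Hernán (2011) answered this question for covariate adjustment. By their Theorem 3, the adjusted contrast is the overall treatment effect if the covariates control confounding, including that due to common causes of treatment and version. Their Theorem 8 concerns a treatment obtained by coarsening an exposure that is unconfounded given the covariates. The adjusted contrast then compares two trial arms in which versions are drawn at random within covariate strata, as in the representative regimes of Taubman et al. (2008). Neither result needs data on version. It is natural to ask what remains when the confounders cannot all be measured.

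For the overall effect the answer is known. One regards the version as another unmeasured variable and applies the complete identification algorithm (Tian and Pearl, 2002; Shpitser and Pearl, 2006; Huang and Valtorta, 2006). The work closest to ours is that of Xia and Bareinboim (2025), who give graphical criteria for coarsened variables. Their principal intervention draws the version from its natural distribution given its measured and unmeasured causes, and so corresponds to the overall effect. Correa and Bareinboim (2020) give completeness results for specified stochastic interventions on measured variables. Other work addresses constructed measures (VanderWeele, 2022), aggregated treatments (Caetano et al., 2025), instruments for aggregates (Tsao et al., 2026), and mixture models for latent versions (Yoshikawa and Kawano, 2026).

We do not fix in advance how versions are to be assigned. We ask whether the data deliver the result of *some* trial that randomizes them. García Meixide and van der Laan (2025) likewise let the design determine the intervention, in a setting with an instrument. To our knowledge the question has not been answered for general diagrams, and we answer it with a necessary and sufficient condition. Sufficiency builds on the factorization of Tian and Pearl. Necessity is the harder part, because all rules for assigning versions must be excluded at once, including rules that depend on the unknown model.

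Section 2 defines the effects. Section 3 gives the criterion and the formula, and section 4 shows that the criterion is necessary. Section 5 treats coarsened exposures. Section 6 contains examples and section 7 some closing remarks. Proofs are in the supplementary materials.

## 2. Potential Outcomes, Causal Diagrams and Trial Contrasts

Let $A$ denote the treatment, $K$ the label of the version received, and $Y$ a real outcome. Let $Y(a,k)$ be the outcome under version $k$ of treatment $a$. The set $O$ of measured variables contains $A$ and $Y$ but not $K$, and we put $V=O\cup\{K\}$.

A *diagram* is a directed acyclic graph on $V$ and a set $U$ of unmeasured variables without parents. Throughout, $Y$ is a descendant of $K$, and $A$ is a parent of $K$ and of every child of $K$. The last requirement reflects the fact that a version label has meaning only together with the treatment. No node counts as its own descendant.

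A *model* gives each node of $V$ a finite range and makes it a function of its parents and of its own error. The errors and the members of $U$ are mutually independent. We write $P$ for the distribution of $O$ and consider only models in which $P$ is positive at every point. The number of versions is unknown, and no positivity condition is placed on them.

Let $N$ be the set of measured variables, other than $A$, that are not descendants of $K$. A *rule* $\pi(k\mid n)$ is a distribution over versions for each value $n$ of $N$. In the *arm* $(a,\pi)$, treatment is set to $a$, the resulting covariates $N(a)$ are measured, and the version is drawn from $\pi$. The mean outcome is

$$\mu(a,\pi)=\mathrm E\Big[\sum_k \pi\{k\mid N(a)\}\,Y(a,k)\Big].$$

A *trial contrast* between distinct levels $a$ and $a^*$ is any number of the form

$$\mu(a,\pi)-\mu(a^*,\pi^*). \tag{1}$$

Such a contrast is zero if neither treatment nor version affects anyone's outcome. It is positive if, for everyone, all versions of $a$ give larger outcomes than all versions of $a^*$. Theorem 8 of VanderWeele and Hernán identifies (1) for the rules $pr(k\mid a,l)$ and $pr(k\mid a^*,l)$, where $L$ is the adjustment set. The *overall effect* of their Theorem 3 is $\mathrm E\{Y(a,K(a))\}-\mathrm E\{Y(a^*,K(a^*))\}$, where $K(a)$ is the version that would follow treatment $a$. It is a trial contrast whenever $K$ has no parent in $U$.

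We say that a diagram *identifies a trial contrast* if, for all finite ranges of the measured variables and all $a\ne a^*$, there is a function $\psi$ such that in every model $\psi(P)$ is one of that model's trial contrasts. The rules may depend on the model in any way.

## 3. Identification of Trial Contrasts Without Data on Version

Write $v\leftrightarrow w$ if two nodes of $V$ share a parent in $U$. The *districts* of a set $T\subseteq V$ are its connected components under these bidirected edges. An unrecorded version also acts as a hidden common cause of its children. We therefore call an edge a *link* if it is bidirected or is an arrow out of $K$. The *blocks* of $T$ are its connected components under links, ignoring direction, and $T$ is *linked* if it has one block. Only edges with both ends in $T$ are used in these definitions.

The *closure* $\mathrm{cl}(B)$ of a linked set $B$ is found by starting with $T=V$ and alternating two operations until neither changes $T$:

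- keep only $B$ and the nodes with a directed path to $B$ inside $T$;
- keep only the block of $T$ containing $B$.

Let $S(B)$ be the district of $\mathrm{cl}(B)$ that contains $K$, with $S(B)=\emptyset$ if $K\notin\mathrm{cl}(B)$.

A set $F\subseteq O\setminus\{A\}$ is *closed* if it contains $Y$ and all parents in $V$ of its members lie in $F\cup\{A,K\}$. Let $R$ be the union of those districts of $F$ that contain a child of $K$; this set is not empty. The *parts* of $F$ are $B_0=R\cup\{K\}$ and the remaining districts $B_1,\dots,B_J$ of $F$. Each part is linked. We call a closed set $F$ *sufficient* if, for every part $B$,

$$S(B)\text{ contains no descendant of }K\qquad\text{and}\qquad \mathrm{cl}(B)\setminus S(B)\subseteq F. \tag{2}$$

Informally, the first condition lets the unrecorded selection of versions be read as a randomization rule. The second requires that the variables which cannot be separated from the response to the version be carried along with the outcome.

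To state the formula, let $x$ be a value of $O$ and $k$ a version. Let $f_v$ be the conditional probability of the value of $v$ given its parents, including those in $U$. Following Tian and Pearl (2002), put

$$Q[T](x,k)=\mathrm E_U\prod_{v\in T}f_v .$$

Call $T$ *proper* if it contains $K$ or contains no child of $K$. For proper $T$, put $q[T]=\sum_kQ[T]$ if $K\in T$, and $q[T]=Q[T]$ otherwise. This is a function of $x$ alone, with $q[V]=P$ and $q[\emptyset]=1$.

Two identities hold for proper $T$. If $H\subseteq T$ is *ancestral* in $T$, meaning that it contains all parents in $T$ of its members, then

$$q[H]=\sum_{x_{(T\setminus H)\cap O}}q[T]. \tag{3}$$

Next list $T$ as $v_1,v_2,\dots$ with parents before children, and let $T_i=\{v_1,\dots,v_i\}$. If $H$ is a block of $T$, then

$$q[H]=\prod_{i:\,v_i\in H}\frac{q[T_i]}{q[T_{i-1}]}. \tag{4}$$

**Theorem 1.** *In the setting of section 2, let $F$ be sufficient, and put $T=\mathrm{cl}(B_0)$ and $S=S(B_0)$. Fix $x_A=a$, and fix the coordinates of $x$ outside $F\cup\{A\}$ at any values. Then*

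$$\Psi_a(x_F)=\frac{q[T]}{q[S]}\prod_{j=1}^Jq[B_j] \tag{5}$$

*can be computed from $P$ by (3) and (4). In every model, $\pi_a=Q[S]/q[S]$ is a rule, and $\Psi_a$ is the distribution of $F$ in the arm $(a,\pi_a)$. Hence*

$$\sum_{x_F}y\,\{\Psi_a(x_F)-\Psi_{a^*}(x_F)\}$$

*is a trial contrast. If $K$ has no parents outside $F\cup\{A\}$, this contrast is the overall effect.*

The rule $\pi_a$ generally cannot be estimated, since versions are not recorded. The same is true of the rule $pr(k\mid a,l)$ behind covariate adjustment. Like that rule, $\pi_a$ does not involve the mechanism of the outcome or of any other descendant of $K$.

## 4. Necessity of the Criterion

Call a part $B$ *obstructed* if $S(B)$ contains a descendant of $K$, or if $A\in\mathrm{cl}(B)\setminus S(B)$. To search for a sufficient set, start with $F=\{Y\}$ and repeatedly carry out the first of the following steps that applies.

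1. If a node of $V\setminus(F\cup\{A,K\})$ is a parent of a member of $F$, add one such node to $F$.
2. If some part of $F$ is obstructed, stop and report failure.
3. If $\mathrm{cl}(B)\setminus\{S(B)\cup F\}$ is nonempty for some part $B$, add one of its nodes to $F$.
4. Stop and report success.

There are at most $|V|$ additions, and each closure takes $O(|V|)$ graph searches. The procedure thus runs in polynomial time.

**Theorem 2.** *For a diagram as in section 2, the following are equivalent:*

*(i) the diagram identifies a trial contrast;*

*(ii) a sufficient set exists;*

*(iii) the procedure succeeds, however its choices are made.*

*If these conditions fail, there are two models with finite ranges, a binary outcome and the same positive $P$, and there are levels $a\ne a^*$, such that every trial contrast in the first model exceeds every trial contrast in the second.*

Thus, when (5) is unavailable, no other function of the observed distribution is always a trial contrast.

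When $K$ has unmeasured parents, the overall effect need not be a trial contrast, and it may be identified although the criterion fails. An example is a randomized treatment whose version is confounded with the outcome. One might therefore hope for a formula that is the overall effect in some models and a trial contrast in the rest. This allows no further diagrams.

**Theorem 3.** *For a diagram as in section 2, the following are equivalent:*

*(i) for all finite ranges and all $a\neq a^*$, some function of $P$ is, in every model, either the overall effect or a trial contrast;*

*(ii) a sufficient set exists, or the overall effect is determined by $P$ for all finite ranges and all $a\ne a^*$.*

## 5. Coarsened and Dichotomized Exposures

Suppose now that an underlying exposure comes first and $A$ is its recorded category. Write the exposure as $(A,K)$, where $K$ labels its value within the category. Duplicate labels of probability zero can be added so that all categories have the same labels.

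The distribution of the exposure given its causes factors into that of $A$ given those causes and that of $K$ given $A$ and those causes. This setting is therefore described by a diagram of section 2 in which

- the parents of $K$ are $A$ and the parents of $A$, measured or not, and
- the children of $A$ are $K$ and the children of $K$.

We call this a *coarsening diagram*. Conversely, every model for such a diagram is a model for an exposure $(A,K)$ of which only $A$ is recorded.

For general diagrams, the models in Theorem 2 may have many treatment levels. For coarsening diagrams two levels are enough.

**Theorem 4.** *In a coarsening diagram, a part $B$ is obstructed only if $S(B)$ contains a descendant of $K$. If no sufficient set exists, the two models of Theorem 2 can be chosen with both $A$ and $Y$ binary.*

## 6. Illustration

*Covariate adjustment.* Consider the structure studied by VanderWeele and Hernán, in which $C$ points to $A$, $K$ and $Y$, while $W$ points to $A$ and $K$. If both are measured, $F=\{C,W,Y\}$ is sufficient. Theorem 1 gives $\sum_{c,w}pr(y\mid a,c,w)pr(c,w)$, and the contrast is the overall effect, as in their Theorem 3. If $W$ is unmeasured, $F=\{C,Y\}$ is sufficient and $S=\{A,K\}$. We obtain $\sum_cpr(y\mid a,c)pr(c)$ with the rule $pr(k\mid a,c)$, as in their Theorem 8.

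The remaining examples are coarsening diagrams in which no adjustment set exists. In each, $A$ shares an unmeasured cause with $K$, and hence with a child of $A$ on the way to the outcome. The identification algorithm therefore fails for the overall effect.

*The front door.* Let $(A,K)\to M\to Y$, with an unmeasured $U_1$ pointing to $A$, $K$ and $Y$. If $K$ were recorded, the front-door formula (Pearl, 1995) would apply. Here $\mathrm{cl}(\{Y\})=V$ and $S(\{Y\})=\{A,K,Y\}$, so the procedure fails.

Two simple binary models show why. In the first, $A$ is a fair coin, $M$ copies $A$ with probability 0.9, and $Y$ copies $M$ with probability 0.9. Every trial contrast is $0.82-0.18=0.64$. In the second, $U_1$ is a fair coin, $K=U_1$ and $M=K$, while $A$ and $Y$ independently copy $U_1$ with probability 0.9. Every trial contrast is zero. The two models have the same positive $P$. The front-door formula thus reports 0.64 in a population where the exposure affects no one.

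*Two mediators in series.* Replace $M$ by $M_1\to M_2$. Now $F=\{M_1,M_2,Y\}$ is sufficient, with $T=\{A,K,M_1\}$ and $S=\{A,K\}$. Theorem 1 gives

$$\sum_kpr(k\mid a)\,pr\{Y(a,k)=y\}=\sum_{m_1,m_2}pr(m_1\mid a)\,pr(m_2\mid m_1)\sum_{a',m_1'}pr(y\mid a',m_1',m_2)\,pr(a',m_1').$$

A trial contrast is identified even though treatment, version and outcome have an unmeasured common cause.

*The napkin diagram* (Pearl and Mackenzie, 2018). Let $Z_1\to Z_2\to(A,K)\to Y$, with $U_1$ pointing to $Z_1$, $A$ and $K$, and $U_2$ pointing to $Z_1$ and $Y$. Then $F=\{Y\}$ is sufficient, with $T=\{A,K,Y\}$ and $S=\{A,K\}$. For any fixed $z_2$,

$$\Psi_a(y)=\frac{\sum_{z_1}pr(a,y\mid z_1,z_2)\,pr(z_1)}{\sum_{z_1}pr(a\mid z_1,z_2)\,pr(z_1)}.$$

The rule $\pi_a(k)$ is the same expression with $k$ in place of $y$. The usual formula therefore remains causal. Its value may now vary with $z_2$, because different choices describe different mixtures of versions.

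*Failure after an addition.* To the diagram with two mediators, add a measured cause $Z$ of $(A,K)$, with $Z\leftrightarrow M_1$ and $Z\leftrightarrow Y$ arising from two new unmeasured variables. No part of $\{M_1,M_2,Y\}$ is obstructed, but step 3 adds $Z$. Then $B_0=\{K,Z,M_1,Y\}$ and $Y\in S(B_0)$. No trial contrast is identified, although the effect of every version would be identified from a positive distribution of $V$.

## 7. Discussion

Unrecorded versions affect identification strategies unequally. Some formulas keep a causal meaning, and others can find an effect where there is none. Theorems 1 and 2 determine, for every diagram of the kind considered here, whether a formula with a trial interpretation exists, and they supply one when it does.

The results have limits. They concern a point treatment and finite ranges, and rules may use only measured covariates. Theorem 2 excludes a formula valid for all positive distributions, but a particular distribution or a parametric restriction may permit more. Finally, the identified trial uses a mixture of versions determined by the study population, so the cautions of Hernán and VanderWeele (2011) about transporting such effects still apply. We have not addressed time-varying treatments with a separate unrecorded version at each time.

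## Supplementary Materials: Proofs of Theorems 1-4

### Proof of Theorem 1

By independence of the members of $U$, we have $Q[H\cup H']=Q[H]Q[H']$ for disjoint sets with no bidirected edge between them. The first lemma is the Tian–Pearl factorization with $K$ summed out.

**Lemma 1.** *If $T$ is proper, then $q[T]>0$, its ancestral subsets and its blocks are proper, and (3) and (4) hold.*

*Proof.* In $P=\sum_k\mathrm E_U\prod_{v\in V}f_v$, bound by one each factor with $v\notin T\cup\{K\}$. If $K\notin T$, the factor $f_K$ then sums to one, because no remaining factor involves $k$. In both cases $q[T]\ge P>0$.

If an ancestral subset or a block contains a child of $K$, then $K\in T$ and the subset contains $K$ too. So it is proper. Summing out the nodes of $T\setminus H$, children before parents, gives (3).

Let $H$ be a block. The sets $T_i\cap H$ and $T_i\setminus H$ are proper, no bidirected edge joins them, and $k$ enters the factors of at most one of them. Hence $q[T_i]=q[T_i\cap H]\,q[T_i\setminus H]$. For $v_i\in H$ it follows that

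$$q[T_i]/q[T_{i-1}]=q[T_i\cap H]/q[T_{i-1}\cap H],$$

and the product telescopes to $q[H]$. ∎

Each $T_i$ is ancestral, so the terms in (4) are given by (3). Consequently every closure is proper, and $q[\mathrm{cl}(B)]$ can be computed from $P$.

Let $B$ be a part of the sufficient set $F$. If $K\notin\mathrm{cl}(B)$, then $\mathrm{cl}(B)$ is connected by bidirected edges and lies in $F$ by (2). Since $B$ is a district of $F$, we get $\mathrm{cl}(B)=B$.

Suppose instead that $K\in\mathrm{cl}(B)$. Every district of $B\setminus\{K\}$ contains a descendant of $K$. For $B_0$ this is the definition, and for another part it holds because $K$ has a directed path to $B$. By (2), therefore, $B\setminus\{K\}$ is disjoint from $S(B)$. Since the closure is linked, each of its districts other than $S(B)$ contains a child of $K$. Such a district lies in $F$ by (2), and hence in $R$. Thus

$$B\setminus\{K\}\subseteq\mathrm{cl}(B)\setminus S(B)\subseteq R,$$

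which forces $B=B_0$.

We have shown that $\mathrm{cl}(B_j)=B_j$ for $j\ge1$, and that $T$ is the disjoint union of $S$ and $R$. In particular $Q[T]=Q[S]Q[R]$.

Deleting the descendants of $K$ from $T$ leaves an ancestral subset of which $S$ is a block. So $q[S]$, and with it all of (5), can be computed from $P$.

The function $\pi_a=Q[S]/q[S]$ is nonnegative and sums to one over $k$. It involves only $S$ and its parents, none of which descends from $K$. After the stated coordinates are fixed, it is a rule depending on $x_{F\cap N}$ alone.

In the arm $(a,\pi_a)$, the distribution of $O\setminus\{A\}$ is $\sum_k\pi_aQ[O\setminus\{A\}]$ at $x_A=a$. Since $F$ is closed, the other variables sum out, and the distribution of $F$ is

$$\sum_k\pi_a\,Q[F]=\sum_k\frac{Q[S]}{q[S]}\,Q[R]\prod_{j=1}^Jq[B_j]=\frac{q[T]}{q[S]}\prod_{j=1}^Jq[B_j].$$

Here $Q[F]$ does not involve the coordinates fixed outside $F\cup\{A\}$.

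Finally, if all parents of $K$ lie in $F\cup\{A\}$, then $S=\{K\}$ and $\pi_a=f_K$. The arm then coincides with the intervention that sets only $A=a$. ∎

### Proof of Theorem 2

A successful run ends with a sufficient set, and a sufficient set gives (i) by Theorem 1. The two models described in the theorem contradict (i). It is therefore enough to construct them from any failed run. We first build models that disagree about the final set $F$, and then undo the additions one at a time.

**Ambiguous sets and extensions.** For $F\subseteq O\setminus\{A\}$, let $\mathcal T_a(\mathcal M,F)$ be the set of distributions of $F$ in the arms $(a,\pi)$ of a model $\mathcal M$. As a linear image of the set of rules, it is compact and convex. Call $F$ *ambiguous* if these sets are disjoint for some level $a$ and some two models with the same positive $P$. They are then a positive distance apart in total variation.

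An *extension* of a model attaches new coordinates to its nodes. Old coordinates keep their mechanisms. A new coordinate of $v\in V$ is computed from the old value of $v$, the values of its parents in $V$, and fresh random variables. The fresh variables are either private to $v$ or attached to its parents in $U$. In the arms we consider, new coordinates of $A$ are held fixed, at zero unless stated otherwise, and the resulting level is again called $a$. The rule assigns all coordinates of $K$.

In any arm of an extension, the old coordinates are distributed as in some arm of the original model. Indeed, the new coordinates of $N$ are functions of the old values of $N$ and fresh randomness. The same is then true of the old coordinate of the assigned version, and averaging over the fresh randomness gives a rule for the original model.

**Lemma 2.** *Let two models show that $F\cup\{Z\}$ is ambiguous at level $a$, with distance $d$. Suppose they have extensions with a common positive observed distribution, and let $g$ be a function of the extended values of $F$. Suppose that whenever two arms at level $a$, one from each extension, give $F$ the same distribution, $g$ differs from the old value of $Z$ with probability less than $d/2$ in each. Then $F$ is ambiguous.*

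*Proof.* If two such arms existed, the common joint distribution of the old values of $F$ and of $g$ would be at distance less than $d/2$ from each of the two original sets. This is impossible. ∎

**Lemma 3.** *If $Z\in O\setminus\{A\}$ is a parent of a member of $F$, and $F\cup\{Z\}$ is ambiguous, then $F$ is ambiguous.*

*Proof.* In both models give that member a new coordinate $g$. It equals $Z$ with probability $1-\eta$ and is otherwise uniform on the range of $Z$. For $0<\eta<d/2$, Lemma 2 applies. ∎

**The main construction.** Let $B$ be a part of a closed set $F$. Put $B^\circ=B\setminus\{K\}$ and $\alpha=3^{-|B^\circ|}$. Let $T\supseteq B$ be any linked set whose nodes all have directed paths, possibly of length zero, to $B$ inside $T$. The closure of $B$ is one such set. Let $S$ be the district of $K$ in $T$, empty if $K\notin T$. If $K\in T$, every other district of $T$ contains a child of $K$. If $K\notin T$, then $T$ is a single district.

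Fix $Z\in T\setminus\{A,K\}$ and code its old value as $z\in\{1,\dots,n\}$. New coordinates take values in the integers modulo $\ell$, where $\ell>2n$. The devices below adapt the parity constructions of Shpitser and Pearl (2006) and the additive masking of Chaum (1988). We repeatedly use one fact: if a vector is uniform subject to a fixed sum, then any proper subcollection of its coordinates is independent and uniform.

*Masks.* Choose a spanning tree of bidirected edges in a district. For each edge, attach a fresh uniform variable to an unmeasured parent shared by its two ends. Add this variable at one end and subtract it at the other, and let $m_v$ be the total at $v$. Removing leaves one by one shows that the edge variables correspond bijectively to vectors with sum zero. So $(m_v)$ is uniform subject to sum zero on the district.

*Relays.* Take independent masks on the districts of $T$. If $K\in T$, choose a child $c$ of $K$ in each district other than $S$, and let $K$ record a fresh uniform variable $h_c$. Put $h_K=-\sum_ch_c$, and put $h_v=0$ at all other nodes. If $K\notin T$, all $h_v$ are zero. Without intervention, $(m_v+h_v)_{v\in T}$ is uniform subject to sum zero.

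Every node of $T$ has a directed path in $T$ to $B^\circ$, because $K$ has a child in $R$. For $v\in T\setminus B^\circ$, let $\phi(v)$ be the next node on a shortest such path. Given an input $\xi$ available at $Z$, the *relay* of $\xi$ is

$$G_v=m_v+h_v+1(v=Z)\,\xi+\sum_{w:\,\phi(w)=v}G_w,\qquad v\in T. \tag{6}$$

Nodes of $T\setminus B^\circ$ record $G_v$ as a new coordinate. The system (6) is triangular with unit diagonal, and summing it gives $\sum_{b\in B^\circ}G_b=\xi$. Without intervention, $(G_v)_{v\in T}$ is therefore uniform subject to this one equation, given $\xi$ and the old variables.

*Zero shares.* Take fresh masks on the $s$ districts of $B^\circ$. If $s>1$, then $B=B_0$ and we can choose children $c_1,\dots,c_s$ of $K$, one in each district. Let $K$ record $s-1$ fresh uniform variables. Add the $i$th at $c_i$, and subtract their sum at $c_s$. The resulting vector $(e_b)_{b\in B^\circ}$ has sum zero *whatever value $K$ takes*. Without intervention it is uniform subject to that sum.

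*The extension.* Using fresh private randomness $\zeta$, the node $Z$ draws

$$\xi=\begin{cases}0&\text{with probability }\alpha,\\ z&\text{with probability }\alpha,\\ \text{a uniform value}&\text{with probability }1-2\alpha.\end{cases}$$

With independent fresh randomness, form a relay $G$ of $\xi$, a relay $G'$ of $z$, and two vectors of zero shares $e$ and $e'$. Each $b\in B^\circ$ records exactly three new coordinates:

- $D_b^0=G'_b$, except that one designated $b$ substitutes a fresh uniform value with probability $1/\ell$;
- $D^1_b=G_b$;
- $D_b^2$ equals $e_b$, or $G'_b+e'_b$, or a fresh uniform value, each with probability $1/3$, the choices being independent across $b$.

Call the resulting extension $\mathcal M^+$. Let $\mathcal M^-$ be the same extension with the names $D^1$ and $D^2$ exchanged. Put $\sigma_j=\sum_{b\in B^\circ}D^j_b$, which is a function of the extended values of $F$.

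**Lemma 4.** *The extensions $\mathcal M^+$ and $\mathcal M^-$ have the same positive observed distribution, and it depends on $\mathcal M$ only through $P$.*

*Proof.* Work in $\mathcal M^+$ and condition on the old variables. Let $\nu_z$ be the mixture, with weights $\alpha$, $\alpha$ and $1-2\alpha$, of the uniform distributions on vectors indexed by $B^\circ$ with sum zero, with sum $z$, and without restriction.

The coordinates of $G$ outside $B^\circ$ are uniform and independent of $D^1$, which has distribution $\nu_z$. The coordinates of $G'$ outside $B^\circ$, together with $D^0$, are independent of $G$. Their distribution depends only on $z$, and is positive because of the substitution.

Given both relays and $D^0$, the vectors $e$ and $G'+e'$ on $B^\circ$ are independent and uniform subject to sums $0$ and $z$. All nodes choose the first vector with probability $\alpha$, and all choose the second with probability $\alpha$. In every other case, $D^2$ uses a proper subcollection of each and is uniform. Thus $D^2$ has distribution $\nu_z$, independently of both relays and $D^0$.

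The conditional distribution of the new measured coordinates is therefore positive, is symmetric in $D^1$ and $D^2$, and depends only on $z$. ∎

Although $D^1$ and $D^2$ look alike in the observed data, they respond differently to intervention. Let $\mathcal M_0$ be the model in which all nodes of $V$ are independent fair coins that ignore their parents.

**Lemma 5.** *The following hold in every arm of $\mathcal M^+$ at level $a$.*

*(a) $pr(\sigma_2=0)\ge\alpha$ and $pr(\sigma_2\in\{0,\sigma_0\})\ge2\alpha-1/\ell$.*

*(b) Suppose that $\mathcal M=\mathcal M_0$ and $Z\in B^\circ$. If $S$ contains a descendant of $K$, or if $A\in T\setminus S$, then $\sigma_1$ is uniform.*

*(c) Suppose that $K\in T$, that $S$ contains no descendant of $K$, that $A\notin T\setminus S$, and that $Z\in N\setminus S$. Then*

$$pr(\sigma_1\in\{0,\sigma_0\})\le2\alpha-\alpha\,pr(\sigma_0\notin\{z,-z\})+2/\ell.$$

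*Proof.* (a) Zero shares sum to zero in every arm. So on two disjoint events, each of probability $\alpha$, we have $\sigma_2=0$ and $\sigma_2=\sum_bG'_b$ respectively. The latter sum equals $\sigma_0$ except with probability at most $1/\ell$.

For (b) and (c), let $m$ and $h$ refer to the relay $G$. Let $\omega$ collect all randomness in the arm, including that used by the rule, other than $\zeta$ and the edge variables defining $m$. Then $\omega$, $\zeta$ and $m$ are independent. In both cases $z$ is a function of $\omega$: it is a coin in (b), and $Z\in N$ in (c).

Let $I=T\cap\{A,K\}$. The arm overrides (6) at these nodes. It also assigns the variables $h_c$, and we keep the definition $h_K=-\sum_ch_c$. For $v\in T$ put

$$\rho_v=G_v-h_v-\sum_{w:\,\phi(w)=v}G_w .$$

Then $\sigma_1=\sum_{v\in T}\rho_v$, and $\rho_v=m_v+1(v=Z)\xi$ for $v\notin I$. Since the masks sum to zero,

$$\sigma_1=\xi+\sum_{v\in I}(\rho_v-m_v). \tag{7}$$

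Write $\rho_N=(\rho_v)_{v\in T\cap N}$. Nodes of $T\cap N$ have $h_v=0$, and their parents in $V$ lie in $N\cup\{A\}$. So $\rho_N$ determines their values $G_v$. All their other coordinates are functions of $\omega$, as are the values of the remaining nodes of $N$. Hence the assigned version is a function of $(\omega,\rho_N)$. So too are $\sigma_0$ and the $\rho_v$ with $v\in I$.

(b) First let $K\in T$. Some district of $T$ contains both a node $v_0\in I$ and a descendant $v_1$ of $K$. This is $S$ under the first hypothesis and the district of $A$ under the second. The mask $m_{v_0}$ is uniform and is independent of $\omega$, $\zeta$ and the masks outside $\{v_0,v_1\}$, taken together. Since $v_0,v_1\notin N$ and $v_1\notin I$, those variables determine every other term of (7). So $\sigma_1$ is uniform.

Now let $K\notin T$. Then $T$ is one district and contains $A$. Let $H$ be the set of nodes whose $\phi$-path to $B^\circ$, including its starting point, avoids $A$. Since $G_A=0$, we have $\sigma_1=\xi+\sum_{v\in H}m_v$. The set $H$ contains $B^\circ$ and omits $A$, so the sum of masks is uniform. It is independent of $\xi$, and again $\sigma_1$ is uniform.

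(c) Here $I\subseteq S$, $S\setminus I\subseteq N$ and $Z\notin S$. The masks sum to zero on $S$, so (7) becomes

$$\sigma_1=\xi+\delta,\qquad \delta=\sum_{v\in S}\rho_v,$$

and $\delta$ is a function of $(\omega,\rho_N)$.

The district of $Z$ contains a child of $K$, which is not in $N$. The masks at the nodes of $N$ in this district are therefore independent and uniform, and independent of the masks in other districts. Adding $\xi$ to $m_Z$ leaves their distribution unchanged. Thus $\rho_N$ is independent of $(\omega,\zeta)$, and so $\zeta$ is independent of $(\omega,\rho_N)$. It follows that

$$pr(\sigma_1\in\{0,\sigma_0\}\mid\omega,\rho_N)\le\alpha\,1(\delta\in\{0,\sigma_0\})+\alpha\,1(z+\delta\in\{0,\sigma_0\})+2/\ell.$$

Since $z\ne0$, both indicators can equal one only if $\sigma_0=\pm z$. Taking expectations proves (c). ∎

**Lemma 6.** *If the procedure fails at $F$, then $F$ is ambiguous. If step 3 adds $Z$ to $F$, and $F\cup\{Z\}$ is ambiguous, then $F$ is ambiguous.*

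*Proof.* For the first claim, take an obstructed part $B$, $T=\mathrm{cl}(B)$, any $Z\in B^\circ$, and $\ell>\max(4,1/\alpha)$. By Lemma 5(b), $pr(\sigma_1=0)=1/\ell$ in every arm of $\mathcal M_0^+$ at level $a$. By Lemma 5(a) with the names exchanged, $pr(\sigma_1=0)\ge\alpha$ in every such arm of $\mathcal M_0^-$. Together with Lemma 4, this shows that $F$ is ambiguous.

For the second claim, let $B$ be the part used in step 3 and let $T=\mathrm{cl}(B)$. This part is not obstructed. There is a directed path in $T$ from $Z\notin F$ to $B^\circ\subseteq F$. Since $F$ is closed, the path passes through $A$ or $K$. Hence $Z$ is an ancestor of $K$, and $Z\in N$. Also $K\in T$, since otherwise we would have $A\in T=T\setminus S$. The hypotheses of Lemma 5(c) hold.

Let $\mathcal M_1$ and $\mathcal M_2$ show that $F\cup\{Z\}$ is ambiguous, with distance $d$. By Lemma 4, $\mathcal M_1^+$ and $\mathcal M_2^-$ have the same positive observed distribution. Suppose that an arm of each, at level $a$, gives $F$ the same distribution. Lemma 5(a), applied to both extensions, shows that this distribution satisfies

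$$pr(\sigma_j\in\{0,\sigma_0\})\ge2\alpha-1/\ell\qquad(j=1,2).$$

Apply Lemma 5(c) to $\sigma_1$ in $\mathcal M_1^+$ and to $\sigma_2$ in $\mathcal M_2^-$. In each arm,

$$pr(\sigma_0\notin\{z,-z\})\le 3/(\alpha\ell).$$

Let $g$ be the element of $\{1,\dots,n\}$ congruent to $\pm\sigma_0$, or $1$ if there is none. There is at most one such element because $\ell>2n$. If also $\ell>6/(\alpha d)$, Lemma 2 applies. ∎

**Completion of the proof.** Follow a failed run backwards. Lemmas 3 and 6 show that $\{Y\}$ is ambiguous, for two models $\mathcal M_1,\mathcal M_2$ and a level $a$. Disjoint compact convex sets are strictly separated. So there are $\gamma>0$ and a function $f$, which we rescale to take values in $[1/4,3/4]$, such that $\mathrm Ef(Y)$ in any arm of $\mathcal M_1$ at level $a$ exceeds $\mathrm Ef(Y)$ in any such arm of $\mathcal M_2$ by at least $\gamma$.

Only $Y$ and its ancestors have been altered from $\mathcal M_0$. No mechanism therefore uses the value of $Y$, and we are free to replace it.

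Choose a directed path $A\to c\to\dots\to Y$ with $c$ a child of $K$, allowing $c=Y$. Pass the bit $1(A=a)$ along the path, flipping it independently with probability $\eta>0$ at each step and recording it at the interior nodes. These nodes descend from $K$, so no rule can use the bits. Replace $Y$ by a binary variable whose mean is $f(Y)$ if the final bit is one and $1/2$ otherwise. The two models again have a common positive observed distribution.

Let $a^*$ be any other level of $A$. As $\eta\to0$, uniformly over rules, $\mu(a,\pi)$ tends to the earlier value of $\mathrm Ef(Y)$ and $\mu(a^*,\pi^*)$ tends to $1/2$. For small $\eta$, every trial contrast in the first model exceeds every trial contrast in the second by at least $\gamma/2$. ∎

### Proof of Theorem 3

That (ii) implies (i) is immediate from Theorem 1. Suppose that (ii) fails. Let $\mathcal M_1,\mathcal M_2$ be the models just constructed, with binary outcome $Y'$ and levels $a,a^*$. Let $\mathcal L_1,\mathcal L_2$ be models with outcome $Y''$, a common positive observed distribution, and different overall effects between levels $b$ and $b^*$.

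Form $\mathcal M_i\times\mathcal L_j$ by running the two models independently, with each node holding a pair of values. Code the outcome as $Y'+\lambda Y''$, which determines the pair when $\lambda>0$ is small. Compare the levels $(a,b)$ and $(a^*,b^*)$. The four products have the same positive observed distribution.

Each product is an extension of $\mathcal M_i$, so each of its trial contrasts is within $O(\lambda)$ of a trial contrast of $\mathcal M_i$, uniformly over rules. For small $\lambda$, all trial contrasts with $i=1$ therefore exceed all those with $i=2$.

Given any number $\psi$, there is thus an $i$ such that $\psi$ is a trial contrast in neither $\mathcal M_i\times\mathcal L_1$ nor $\mathcal M_i\times\mathcal L_2$. The overall effects in these two models differ, by $\lambda$ times the difference between those of $\mathcal L_1$ and $\mathcal L_2$. In at least one of them $\psi$ has neither interpretation, so (i) fails. ∎

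### Proof of Theorem 4

Let $B$ be a part, and suppose that $A\in T=\mathrm{cl}(B)$. A directed path in $T$ from $A$ to $B$ has $K$ or a child of $K$ as its second node. Since $T$ is proper, $K\in T$. Since $T$ is linked, some bidirected edge meets $A$. So $A$ has an unmeasured parent, which it shares with $K$. Hence $A\in S(B)$, which proves the first claim.

Now delete $A$ from $T$. Every node other than $K$ joined to $A$ by a bidirected edge is also joined to $K$ by one. So $T\setminus\{A\}$ is linked, the district of $K$ becomes $S(B)\setminus\{A\}$, and the other districts are unchanged. Directed paths to $B$ survive, since $v\to A\to c$ can be replaced by $v\to K\to c$ for a child $c$ of $K$, and $v\to A\to K$ by $v\to K$.

The constructions in Lemma 6 may therefore use $T\setminus\{A\}$ in place of $T$, and the hypotheses of Lemma 5(b) or 5(c) are preserved. Neither Lemma 3 nor the completion of the proof of Theorem 2 adds a coordinate to $A$. The treatment thus keeps the two levels that it has in $\mathcal M_0$. ∎
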